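# Sharp Size Thresholds for Bootstrapping Networks Uniformly over Latent Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A whole-network bootstrap uses one observed network to imitate new draws from the same model. Levin and Levina showed that this is possible for random dot product graphs of fixed dimension, in a Wasserstein distance based on graph matching. They asked about other latent space models and about an $m$-out-of-$n$ bootstrap. We determine when such a guarantee can hold uniformly over all latent space models with edge probabilities at most a known bound $\rho$. Suppose that the network has $n$ vertices, $n^2\rho\to\infty$, replicates have $m\le n$ vertices, and error is measured relative to $\rho$. A uniformly consistent resampler exists if and only if $m\le(1+o(1))\log(n\sqrt\rho)/\Gamma(\rho)$, where $\Gamma(\rho)$ is the capacity of a Z-channel. If the latent positions and link function are revealed, the numerator becomes $\log n$. For full-size replicates, the two thresholds are $n\rho=(e/2)\log n$ and $n\rho=e\log n$. We also show that, for generalized random dot product graphs whose dimension and $m\rho$ both grow faster than $\log n$, ignoring the data is asymptotically minimax. The resampler attaining our first threshold is not computationally efficient.

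## 1 Introduction

Uncertainty about a network must usually be assessed from that network alone. Many resampling methods do this for one statistic at a time. Bhattacharyya and Bickel (2015) and Green and Shalizi (2022) treat subgraph counts, and Lunde and Sarkar (2023) justify subsampling for statistics with suitable limiting distributions.

Levin and Levina (2019) pursued the broader goal of reproducing the law of the whole network. They compare two graphs by the fraction of vertex pairs on which they disagree after optimal relabeling, and two random graphs by the resulting Wasserstein distance. Their bootstrap estimates the latent positions, resamples them, and draws new edges. For a fixed $d$-dimensional random dot product graph, their Theorem 5 bounds the error by $O((n^{-1/2}+n^{-1/d})\log n)$. They suggest that the approach should extend to any latent space model whose positions can be estimated accurately, and they raise the possibility of an $m$-out-of-$n$ version. We find the limits of both extensions when the guarantee is required to be uniform in the model.

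The closest minimax results that we know concern graphon estimation (Gao et al., 2015; Klopp et al., 2017). In particular, Klopp and Verzelen (2019) show that the observed adjacency matrix is rate-optimal in cut distance over all bounded graphons, and uniformly consistent when the degrees diverge. Lei (2021) gives guarantees for infinite-dimensional latent spaces under spectral assumptions. Cut distance controls the densities of fixed subgraphs, so these results do not identify how large a network can be reproduced. Couplings of random graphs in edit distance were studied at bounded degree by Bollobás and Riordan (2011) and Hirst (2019), who compare specified models.

### 1.1 The size of a replicate

Let all edge probabilities be at most $\rho$, and define
$$
\Gamma=\Gamma(\rho)=\log\left(1+\rho(1-\rho)^{(1-\rho)/\rho}\right),
$$
with $0^0=1$. Thus $\Gamma(1)=\log2$, and $\Gamma(\rho)\sim\rho/e$ as $\rho\to0$.

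For $m\le n$ and $n^2\rho\to\infty$, Theorem 1 shows that the largest replicate size admitting uniform consistency is, to first order,
$$
\frac{\log(n\sqrt\rho)}{\Gamma}\quad\text{from the network alone},
\qquad
\frac{\log n}{\Gamma}\quad\text{given the positions and link}.
$$
The second threshold is attained by the Levin–Levina bootstrap run on the true positions. Their resampling step is therefore optimal in this sense, but even perfect knowledge of the positions does not make it uniformly consistent at all sizes.

### 1.2 Where the thresholds come from

The following intuition guides the proofs. A row of an $m$-vertex adjacency matrix carries at most about $m\Gamma$ nats of information about the position of its vertex. At size $m$, every model can therefore be imitated by a block model with about $N=e^{m\Gamma}$ blocks.

If the link is known, $N$ sampled positions provide such a model, so we need $N\ll n$. If it is unknown, about $N^2$ block probabilities must be learned from about $n^2\rho$ edges, so we need $N\ll n\sqrt\rho$.

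For the converse, we give a small fraction of the vertices codewords from a code of rate near capacity. Their edges to the remaining vertices identify them, even after some edges are edited. Their edges to each other follow a random table, most of which the data have not revealed. An accurate replicate would have to predict that table.

Section 2 gives the definitions, and Section 3 presents the resampler and the thresholds. Section 4 treats low-rank models and vertex resampling. Section 5 discusses what remains open. The main proofs are in the appendices.

## 2 Background and Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and use natural logarithms. A graph is a binary vector indexed by unordered pairs of vertices. For binary vectors, $|y|$ is the number of ones and $|y-y'|$ is the Hamming distance. Shannon entropy is denoted by $\operatorname{Ent}$, mutual information by $I$, and the $\operatorname{Bern}(s)$ mass function by $\psi_s$. The letter $C$ denotes an absolute constant. Limits are as $n\to\infty$, and $m$, $\rho$ and $d$ may depend on $n$. Throughout, $2\le m\le n$ and $0<\rho\le1$.

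### 2.2 Latent space models and resamplers

A *latent space model* consists of a distribution $F$ on a standard Borel space $\mathcal X$ and a symmetric measurable link $\kappa:\mathcal X^2\to[0,1]$. Vertices receive independent positions $X_i\sim F$. Given the positions, edges appear independently with probabilities $\kappa(X_i,X_j)$. Let $P^m_{F,\kappa}$ be the law of the $m$-vertex graph, and let $\mathcal M_\rho$ be the class of all models with $\kappa\le\rho$.

Following Levin and Levina (2019), the graph matching distance between graphs on $[m]$ is
$$
d_{\rm GM}(G,H)=\binom m2^{-1}\min_\sigma|G-\sigma H|,
$$
where $\sigma$ ranges over relabelings. Let $W$ be the associated Wasserstein 1-distance. Let $\overline W\ge W$ be the Wasserstein 1-distance for the metric $\binom m2^{-1}|G-H|$.

**Definition 1 (Resampling risk).** A *resampler* maps an observed graph $A\sim P^n_{F,\kappa}$ to a law $\hat Q$ on graphs on $[m]$. For $\mathcal M\subseteq\mathcal M_\rho$, the minimax risk is
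$$
R(\mathcal M)=\inf_{\hat Q}\ \sup_{(F,\kappa)\in\mathcal M}\ \frac1\rho\,\mathbb E\,W(\hat Q,P^m_{F,\kappa}).
$$
The *oracle risk* $R^\circ(\mathcal M)$ is defined in the same way, except that $\hat Q$ may also depend on $\kappa$ and on the true positions $X_1,\dots,X_n$.

Here $\hat Q$ is the law of a replicate conditional on the data, which is the law that repeated bootstrap draws explore. Without the conditioning, any induced $m$-vertex subgraph of $A$ on a fixed vertex set would have zero error.

The Erdős–Rényi law with edge probability $\rho/2$ has risk at most $1/2$, because $|\kappa-\rho/2|\le\rho/2$. Hence
$$
R^\circ(\mathcal M)\le R(\mathcal M)\le\tfrac12. \tag{1}
$$

**Lemma 1.** *Both minimax risks are unchanged if $W$ is replaced by $\overline W$, and both are nondecreasing in $m$.*

*Proof.* Take a $W$-optimal coupling of $H\sim\hat Q$ and $G\sim P^m_{F,\kappa}$, and let $\sigma$ minimize $|G-\sigma H|$. For an independent uniform permutation $\tau$, the graph $\tau G$ has the same law as $G$. The law of $\tau\sigma H$ is that of a uniform relabeling of $H$, which depends only on $\hat Q$. This symmetrized resampler has $\overline W$-error at most the original $W$-error.

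For monotonicity, restrict two coupled graphs to a common uniformly random ordered subset of their vertices. This preserves their expected normalized Hamming distance. ∎

### 2.3 The Z-channel

The Z-channel sends an input $c\in\{0,1\}$ to a $\operatorname{Bern}(\rho c)$ output. Its capacity is $\Gamma$ (Golomb, 1980), and the limit $\Gamma/\rho\to1/e$ is the capacity constant of the Poisson channel (Wyner, 1988). Put
$$
q=1-e^{-\Gamma},\qquad p=q/\rho.
$$
We need only the following elementary facts, which are verified in Appendix A.

**Lemma 2.** *We have $1/4\le p\le1/2$ and $\rho/4\le\Gamma\le\rho$. If $Y\sim\operatorname{Bern}(s)$ with $s\le\rho$, then $\xi=\log(\psi_s(Y)/\psi_q(Y))$ satisfies*
$$
\xi\le\log4,\qquad \mathbb E\xi\le\Gamma,\qquad \mathbb E\xi^2\le8\rho.
$$
*Moreover, $\mathbb E\xi=\Gamma$ for $s\in\{0,\rho\}$.*

## 3 Bootstrapping General Latent Space Models

### 3.1 Two resamplers

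When the positions and link are known, we use $P^m_{F_n,\kappa}$, where $F_n$ is the empirical distribution of the positions. This is the idealized form of the Levin–Levina bootstrap.

When only $A$ is known, we select a block model by the minimum distance method of Yatracos (1985). Fix integers $J\ge2$ and $N\ge1$. Let $\mathcal N$ be the finite set of $m$-vertex laws of block models with $JN$ equally likely blocks and edge probabilities in $\{0,\rho/J,\dots,\rho\}$.

By Kantorovich duality, each pair $Q,Q'\in\mathcal N$ has a function $f$ that is 1-Lipschitz in normalized Hamming distance and satisfies $Qf-Q'f=\overline W(Q,Q')$. Collect one such function per pair in a set $\mathcal F$, and write $\|\mu\|_{\mathcal F}=\max_{f\in\mathcal F}|\mu f|$.

Let $S_A$ be the law of the subgraph of $A$ on $m$ vertices sampled in order without replacement. Our resampler is
$$
\hat Q\in\operatorname*{argmin}_{Q\in\mathcal N}\|Q-S_A\|_{\mathcal F}. \tag{2}
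$$
Subsamples serve only to choose the model. Section 4.2 shows why they cannot in general serve as the replicates.

### 3.2 Sharp thresholds

**Theorem 1.** *Suppose that $2\le m\le n$ and $n^2\rho\to\infty$.*

1. *$R(\mathcal M_\rho)\to0$ if and only if*
$$
\limsup\frac{m\,\Gamma(\rho)}{\log(n\sqrt\rho)}\le1.
$$
2. *$R^\circ(\mathcal M_\rho)\to0$ if and only if*
$$
\limsup\frac{m\,\Gamma(\rho)}{\log n}\le1.
$$
*Under this condition, the worst-case risk of $P^m_{F_n,\kappa}$ tends to zero.*

Sufficiency is proved in Appendix B and necessity in Appendix C.

**Example 1 (Dense and polynomially sparse networks).** For $\rho=1$, both thresholds equal $\log_2n$. For $\rho=n^{-\alpha}$ with $0<\alpha<1$, they are asymptotic to
$$
e(1-\alpha/2)\,n^\alpha\log n\qquad\text{and}\qquad e\,n^\alpha\log n.
$$
Not knowing the positions and link thus reduces the attainable size by the factor $1-\alpha/2$.

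### 3.3 Full-size replicates

The case $m=n$ is the original whole-network bootstrap problem.

**Corollary 1.** *Suppose that $m=n$ and $n^2\rho\to\infty$. Then*
$$
R(\mathcal M_\rho)\to0\iff\limsup\frac{n\rho}{\log n}\le\frac e2,
\qquad
R^\circ(\mathcal M_\rho)\to0\iff\limsup\frac{n\rho}{\log n}\le e.
$$

*Proof.* If $n\rho/\log n$ is unbounded, so are both ratios in Theorem 1. Along indices with $n\rho<1$, all the ratios tend to zero. In the remaining case, $\Gamma\sim\rho/e$ and $\log(n\sqrt\rho)\sim\frac12\log n$. ∎

Up to degree scale $(e/2)\log n$, a whole network can therefore be bootstrapped with no assumption on dimension, smoothness or eigenvalues.

## 4 Low-Rank Models and Vertex Resampling

### 4.1 Growing dimension

Let $\mathcal G_{\rho,d}\subset\mathcal M_\rho$ consist of the models with $\mathcal X\subseteq\mathbb R^d$ and $\kappa(x,y)=x^T\Lambda y$ for a symmetric matrix $\Lambda$. Up to a change of coordinates, these are the generalized random dot product graphs of dimension at most $d$ (Rubin-Delanchy et al., 2022). No eigenvalue condition is imposed.

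The term $n^{-1/d}$ in the Levin–Levina bound stops vanishing when $d$ reaches order $\log n$. For this class, that order is a barrier for every method.

**Theorem 2.** *Suppose that $2\le m\le n$ and $n\rho\ge1$.*

1. *If $d=o(\log n)$, then $R(\mathcal G_{\rho,d})\to0$.*
2. *If $d/\log n\to\infty$ and $m\rho/\log n\to\infty$, then both $R(\mathcal G_{\rho,d})$ and $R^\circ(\mathcal G_{\rho,d})$ tend to $1/2$.*

The proof is in Appendix D. Part 1 rests on a standard block approximation and is included for contrast. Part 2 says that ignoring the data, as in (1), is asymptotically minimax even when the latent positions are known exactly.

### 4.2 The empirical graphon

The empirical graphon bootstrap of Green and Shalizi (2022) draws independent uniform indices $i_1,\dots,i_m$ and returns $(A_{i_ui_v})_{u<v}$. Levin and Levina observe that it never joins two copies of a vertex, and suggest that this might be corrected. In graph matching distance there is a further obstruction, which is that the method reuses the observed edge noise.

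**Proposition 1.** *Let $\kappa\equiv\rho<1/2$. For every $A$, every law $Q$ supported on graphs of the form $(A_{i_ui_v})_{u<v}$ satisfies*
$$
\frac1\rho W(Q,P^m_{F,\kappa})\ge1-\frac{2\log n}{(m-1)\rho\log((1-\rho)/\rho)}.
$$
*For independent uniform indices, changing the entries with $i_u=i_v$ lowers the left side by at most $1/(n\rho)$.*

*Proof.* We use a first moment argument, in the spirit of Theorem 2.4 of Bollobás and Riordan (2011). There are at most $n^m$ graphs $H$ of the stated form, and this family is closed under relabeling. Let $G\sim P^m_{F,\kappa}$ and $\lambda=\log((1-\rho)/\rho)$. For each $H$,
$$
\mathbb E\,e^{\lambda(|G|-|G-H|)}=\left(\rho e^\lambda+(1-\rho)e^{-\lambda}\right)^{|H|}=1.
$$
Jensen's inequality gives $\mathbb E\min_H|G-H|\ge\rho\binom m2-m\log n/\lambda$, which is the first claim. The second follows from $\Pr(i_u=i_v)=1/n$. ∎

Suppose that $\rho\to0$ and $m\le n$ is a fixed fraction of the threshold in Theorem 1(1). Then subsampling and the empirical graphon, with any diagonal correction, have normalized error at least $1-o(1)$. The minimax risk tends to zero.

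## 5 Discussion and Conclusion

We have found the first-order size threshold for uniformly consistent network resampling, with and without knowledge of the latent structure. The least favorable models depend on $n$, so our lower bounds are compatible with consistency for a fixed model. They also leave room for bootstrapping particular statistics. In the other direction, as Levin and Levina point out, Wasserstein consistency does not by itself validate confidence intervals at the $\sqrt n$ scale.

The resampler (2) searches a very large set, and we do not know whether a polynomial-time method attains its threshold at every density. We have also not determined the width of the transition, or the limiting risk at a fixed multiple above the threshold.

## Appendix A. Technical Results

*Proof of Lemma 2.* Put $g=\rho(1-\rho)^{(1-\rho)/\rho}$, so that $q=g/(1+g)$ and $1/p=\rho+\rho/g$. The inequalities $\rho\le-\log(1-\rho)\le\rho/(1-\rho)$ give $e^{1-\rho}\le\rho/g\le e$, and these bounds also hold at $\rho=1$. Hence $2\le1/p\le4$. Since $q\le1/2$, we get $q\le\Gamma\le2q$ and $\psi_s/\psi_q\le4$.

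The mean $\mathbb E\xi$ is the divergence of $\psi_s$ from $\psi_q$, which is convex in $s$. It equals $\Gamma$ at $s=0$. It also equals $\Gamma$ at $s=\rho$, because $\rho\log g=\rho\log\rho+(1-\rho)\log(1-\rho)$.

Finally, $y\log^2y\le8$ on $[0,4]$ and $(1-s)\log^2(1-s)\le s^2$. Therefore $\mathbb E\xi^2\le8q+2s^2+2\Gamma^2\le8\rho$. ∎

For $\mathbf x=(x_1,\dots,x_k)\in\mathcal X^k$, define
$$
V_{\mathbf x}(y\mid x)=\prod_{v=1}^k\psi_{\kappa(x,x_v)}(y_v),
\qquad
FV_{\mathbf x}=\int V_{\mathbf x}(\cdot\mid x)\,dF(x).
$$
The mixture $FV_{\mathbf x}$ is the law of the edges from a random new vertex to vertices at positions $\mathbf x$. Let $w$ denote Wasserstein distance for the unnormalized Hamming metric. Let $F_N$ be the empirical law of $N$ independent draws from $F$.

The next lemma is a weighted version of the soft covering argument of Wyner (1975) and Han and Verdú (1993).

**Lemma 3.** *Let $0<\epsilon<1$ and $L>0$. If $k\Gamma\le(1-\epsilon)L$ and $N\ge e^{(1-\epsilon/2)L}$, then for every model in $\mathcal M_\rho$ and every fixed $\mathbf x\in\mathcal X^k$,*
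$$
\mathbb E\,w(F_NV_{\mathbf x},FV_{\mathbf x})\le k\rho\left(2e^{-\epsilon L/8}+\frac{C}{\epsilon^2L}\right).
$$

*Proof.* Leaving common mass in place and moving the rest through the zero vector shows that
$$
w(\mu,\nu)\le\sum_y|y|\,|\mu(y)-\nu(y)|. \tag{3}
$$
Write $V=V_{\mathbf x}$, $r=\psi_q^{\otimes k}$ and $t=4e^{(1-3\epsilon/4)L}$. Split $V=V_1+V_2$, where $V_1=V\,\mathbb I\{V\le tr\}$.

The variance of $F_NV_1(y)$ is at most $t\,r(y)FV(y)/N$. By Cauchy–Schwarz, the expected contribution of $V_1$ to (3) is at most
$$
\sqrt{t/N}\sum_y|y|\sqrt{r(y)FV(y)}\le k\rho\sqrt{t/N}\le2k\rho\,e^{-\epsilon L/8}.
$$

The expected contribution of $V_2$ is at most $2\sum_y|y|FV_2(y)$. Fix $x$ and draw $Y\sim V(\cdot\mid x)$. Then $\log(V(Y\mid x)/r(Y))=\sum_v\xi_v$, where the summands are independent and satisfy Lemma 2. Since $\xi_v\le\log4$, Chebyshev's inequality gives
$$
\sum_y|y|V_2(y\mid x)
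\le\sum_v\rho\,\Pr\Big(\sum_{u\ne v}\xi_u>\log(t/4)\Big)
\le k\rho\,\frac{8k\rho}{(\epsilon L/4)^2}.
$$
To finish, use $k\rho\le4k\Gamma\le4L$. ∎

## Appendix B. Proof of Sufficiency in Theorem 1

For a class $\mathcal M\subseteq\mathcal M_\rho$, put
$$
\eta(N)=\frac1{m\rho}\sup\mathbb E\,w(F_{N'}V_{\mathbf x},FV_{\mathbf x}).
$$
The supremum is over models in $\mathcal M$, sample sizes $N'\ge N$, and fixed tuples $\mathbf x$ of length at most $m$.

Write $P=P^m_{F,\kappa}$ and $S_X=\mathbb E[S_A\mid X_1,\dots,X_n]$. Under $S_X$, positions are sampled without replacement from $X_1,\dots,X_n$, and edges are drawn afresh.

**Lemma 4.** *For every model in $\mathcal M$ and every $M\ge JN$,*
$$
\mathbb E\,\overline W(P^m_{F_M,\kappa},P)\le4\rho\left(\eta(N)+1/J\right). \tag{4}
$$
*If $JN\le n$, the same bound holds for $\mathbb E\,\overline W(S_X,P)$.*

*Proof.* Divide the $M$ sample points into $J$ groups of nearly equal sizes $M_j$, with empirical laws $F^{(j)}$. To sample from $F_M$, give each vertex an independent color $j$ with probability $M_j/M\le2/J$, and then a position from $F^{(j)}$. Color the vertices under $P$ in the same way, independently of their positions. Deleting all edges between vertices of the same color moves each law by at most $2\rho/J$ in $\overline W$.

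Condition on the colors, and replace $F$ by $F^{(j)}$ one color at a time. At step $j$, use the same positions $\mathbf x$ and the same edges among vertices of the other colors. Given these, the rows of the vertices of color $j$ are independent, with law $FV_{\mathbf x}$ before the step and $F^{(j)}V_{\mathbf x}$ after it.

The tuple $\mathbf x$ is independent of $F^{(j)}$, so each row can be coupled at expected cost at most $m\rho\,\eta(N)$. The total cost over all colors is at most $m^2\rho\,\eta(N)$. Dividing by $\binom m2\ge m^2/4$ proves (4).

For $S_X$, replace one vertex at a time. After step $j$, vertices $1,\dots,j$ have positions sampled without replacement from the data, and the others have independent positions from $F$. At step $j$, keep the first $j-1$ sampled indices, the positions of the later vertices, and all edges avoiding $j$.

The row of vertex $j$ changes in law from $FV_{\mathbf x}$ to $F'V_{\mathbf x}$, where $F'$ is the empirical law of the $n-j+1$ unused points. These points are independent draws from $F$ and are independent of $\mathbf x$. If $n-j+1\ge N$, the expected cost is at most $m\rho\,\eta(N)$. There are at most $(m-n+N)_+\le mN/n\le m/J$ other steps, each costing at most $m\rho$. Summing proves the claim. ∎

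**Lemma 5.** *If $JN\le n$, the worst-case risk of (2) over $\mathcal M$ is at most*
$$
C\left(\eta(N)+\frac1J+\frac{J^4N^2}{n^2\rho}\right).
$$

*Proof.* Apply (4) with $M=JN$, choose a sample for which the bound holds, and round its link values to multiples of $\rho/J$. This gives $P_0\in\mathcal N$ with
$$
\overline W(P_0,P)\le\rho\left(4\eta(N)+5/J\right).
$$
The definitions of $\mathcal F$ and $\hat Q$ imply
$$
\overline W(\hat Q,P_0)=\|\hat Q-P_0\|_{\mathcal F}\le2\|S_A-P_0\|_{\mathcal F}.
$$
Consequently,
$$
\overline W(\hat Q,P)\le2\|S_A-S_X\|_{\mathcal F}+2\overline W(S_X,P)+3\overline W(P_0,P). \tag{5}
$$
By Lemma 4, only the first term remains to be bounded.

Put $T=\binom n2$. A given pair is sampled with probability $\binom m2/T$. Flipping that pair in $A$ therefore changes $T\,S_Af$ by at most one, for every $f\in\mathcal F$.

Condition on the positions and reveal the edges one at a time. The martingale increments of $T\,S_Af$ have the form $(A_e-p_e)h_e$, where $p_e\le\rho$ and $h_e$ is predictable with $|h_e|\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
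$$
\mathbb E\,e^{\lambda T(S_Af-S_Xf)}\le e^{\lambda^2T\rho}\qquad(|\lambda|\le1).
$$
Take $\lambda=\pm1/J$, sum over $\mathcal F$, and apply Jensen's inequality to get
$$
\mathbb E\|S_A-S_X\|_{\mathcal F}\le\frac{J\log(2|\mathcal N|^2)}T+\frac\rho J.
$$
Since $\log|\mathcal N|\le(JN)^2\log(J+1)\le J^3N^2$, substitution in (5) completes the proof. ∎

*Proof of sufficiency.* Set $L=\log(n\sqrt\rho)$ for part 1 and $L=\log n$ for part 2. In both cases $L\to\infty$. Fix $\epsilon\in(0,1)$ and take
$$
J=\lceil L\rceil,\qquad N=\lceil e^{(1-\epsilon/2)L}\rceil,\qquad k_0=\lfloor(1-\epsilon)L/\Gamma\rfloor.
$$
For large $n$, we have $JN\le e^L\le n$.

To couple rows of length $k\le m$, apply Lemma 3 to the first $\min(k,k_0)$ coordinates and extend the coupling arbitrarily. Each remaining coordinate costs at most $2\rho$. The assumption $\limsup m\Gamma/L\le1$ gives $(m-k_0)_+\le(\epsilon+o(1))m$. Hence $\limsup\eta(N)\le2\epsilon$.

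In part 1, $J^4N^2=o(e^{2L})=o(n^2\rho)$, so Lemma 5 gives $\limsup R(\mathcal M_\rho)\le C\epsilon$. In part 2, (4) with $M=n$ gives the same bound for the risk of $P^m_{F_n,\kappa}$. Let $\epsilon\to0$. ∎

## Appendix C. Proof of Necessity in Theorem 1

### C.1 Models with a hidden table

Both lower bounds use the following setup. Vertices have independent *types* from a fixed law on a finite set. A symmetric, partially defined map $\pi$ assigns a *key* to some pairs of types. Each key $e$ has an independent fair bit $\Theta_e$. A pair with key $e$ has edge probability $\rho\Theta_e$. A pair of types without a key has a fixed edge probability in $\{0,\rho\}$.

Generate the observed network from its $n$ types and independent $\operatorname{Bern}(\rho)$ coins, one for each pair of vertices. A pair is an edge when its coin is one and its edge probability is $\rho$.

Let $O$ be a set of keys determined by these types and coins. Let $\mathcal D$ consist of the types, the coins and $(\Theta_e)_{e\in O}$. We require that the resampler's input be a function of $\mathcal D$. Given $\mathcal D$, the bits outside $O$ are still independent and fair.

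Given $(\Theta,\mathcal D)$, take a $\overline W$-optimal coupling of $H\sim\hat Q$ with an $m$-vertex graph $G$ from the true model. Adjoin the types $z=(z_1,\dots,z_m)$ of $G$, drawn from their conditional law given $G$ and $\Theta$. Then $(z,G)$ is a sample from the model given $(\Theta,\mathcal D)$, and $H$ is independent of $\Theta$ given $\mathcal D$.

By Lemma 1, it suffices to bound from below, for every resampler, the average risk
$$
\Delta=\frac{\mathbb E|G-H|}{\rho\binom m2}.
$$
Define the following probabilities, where each event requires its keys to exist:
$$
\begin{aligned}
\alpha&=\Pr(\pi(z_1,z_2)\notin O),\\
\beta_1&=\Pr(\pi(z_1,z_2)=\pi(z_1,z_3)),\\
\beta_2&=\Pr(\pi(z_1,z_2)=\pi(z_3,z_4)).
\end{aligned}
$$

**Lemma 6.** *For every $\gamma\in(0,1]$,*
$$
\left(1+\frac\gamma2\right)\Delta\ge\left(1-\frac\gamma2\right)\left(\frac\alpha2-m\rho\beta_1-m^2\rho\beta_2\right)-\frac{\operatorname{Ent}(z\mid H)}{\gamma\rho\binom m2}.
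$$

*Proof.* For a graph $G'$ on $[m]$, let $\mathcal E(G')$ be the set of keys outside $O$ that equal $\pi(z_u,z_v)$ for some edge $uv$ of $G'$. Put
$$
T(G')=\sum_{e\in\mathcal E(G')}(2\Theta_e-1-\gamma/2).
$$
Flipping one pair changes $T$ by at most $1+\gamma/2$. Every key in $\mathcal E(G)$ has bit one. Therefore
$$
(1-\gamma/2)|\mathcal E(G)|\le T(H)+(1+\gamma/2)|G-H|. \tag{6}
$$

We bound $\mathbb ET(H)$ by a change of measure, as in Russo and Zou (2016). If the bits outside $O$ were redrawn independently given $(H,z,\mathcal D)$, then $\cosh\gamma\le e^{\gamma^2/2}$ would give $\mathbb Ee^{\gamma T(H)}\le1$. The variational inequality $\mathbb E_\mu f\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^f$ thus yields
$$
\gamma\,\mathbb ET(H)\le I(\Theta;H,z\mid\mathcal D)=I(\Theta;z\mid H,\mathcal D)\le\operatorname{Ent}(z\mid H).
$$

Since $\Theta$ is independent of $(z,O)$, the expected number of edges of $G$ with a key outside $O$ is $\rho\binom m2\alpha/2$. The expected number of unordered pairs of edges sharing a key is at most $\binom m2\rho^2(m\beta_1+m^2\beta_2)$. The first quantity minus the second is a lower bound for $\mathbb E|\mathcal E(G)|$. Now take expectations in (6). ∎

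### C.2 The construction

Again set $L=\log(n\sqrt\rho)$ for part 1 and $L=\log n$ for part 2. If the condition of the theorem fails, then $m\Gamma\ge(1+\epsilon)L$ along a subsequence, for some fixed $\epsilon\in(0,1]$. We work along that subsequence.

By Lemma 1, we may reduce $m$ to $\lceil(1+\epsilon)L/\Gamma\rceil$. Then $L\le m\rho\le9L$ for large $n$. Put
$$
a=\epsilon/20,\qquad K=\lceil L^3\rceil,\qquad N=\lceil e^{(1+\epsilon/5)L}\rceil.
$$
In both parts, $m^2\rho\le n^2\rho\le e^{2L}=o(N^2)$.

There are $K$ *marker* types, each of probability $(1-a)/K$, and $N$ *coded* types, each of probability $a/N$. Coded type $i$ has a codeword $c_i\in\{0,1\}^K$, to be chosen below. The edge probabilities are as follows.

- Coded type $i$ and marker type $\ell$ are joined with probability $\rho c_i(\ell)$.
- Distinct coded types $i,j$ have key $\{i,j\}$ and are joined with probability $\rho\Theta_{ij}$.
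- All other pairs have probability zero.

These models can be given a common link that does not depend on $\Theta$. Set $\Theta_{ii}=0$, place coded type $i$ at position $(i,\Theta_{i\cdot})\in[N]\times\{0,1\}^N$, and define $\kappa((i,x),(j,y))=\rho x_jy_i$. The position of a marker is its type, and the link on pairs involving a marker is as listed above.

In part 1, let $O$ consist of the keys of observed pairs whose coin is one. Then $\mathbb E|O|\le n^2\rho$. In part 2, let $O$ consist of all keys containing an observed coded type. Then $|O|\le nN$. In each case $\mathcal D$ determines the resampler's input and $\mathbb E|O|=o(N^2)$.

It follows that $\alpha=a^2-o(1)$, $\beta_1\le1/N$ and $\beta_2\le2/N^2$. Lemma 6 with $\gamma=1$ gives
$$
\frac32\Delta\ge\frac{a^2}4-o(1)-\frac{\operatorname{Ent}(z\mid H)}{\rho\binom m2}. \tag{7}
$$
It remains to choose the codewords so that any graph close to $G$ nearly determines $z$.

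### C.3 Decoding after edits

We use Shannon's (1948) random coding argument, with a bounded score so that decoding tolerates edits. For $y,c\in\{0,1\}$, define
$$
\phi(y,c)=\log\left(a+(1-a)\frac{\psi_{\rho c}(y)}{\psi_q(y)}\right),\qquad b=\log(4/a).
$$
The values of $\phi$ lie in an interval of length $b$. Concavity of the logarithm and Lemma 2 give
$$
\mathbb E\phi(Y,c)\ge(1-a)\Gamma,\qquad\operatorname{Var}\phi(Y,c)\le\rho b^2
\qquad\text{if }Y\sim\operatorname{Bern}(\rho c). \tag{8}
$$
Direct summation gives
$$
\mathbb Ee^{\phi(Y,c)}=1\qquad\text{if }Y\sim\operatorname{Bern}(q). \tag{9}
$$

Let $U\subseteq[m]$ be the set of marker vertices. For a graph $G'$, a coded vertex $u$ and $i\in[N]$, put
$$
s_u(G',i)=\sum_{v\in U}\phi(G'_{uv},c_i(z_v)).
$$
Call $u$ *good* if
$$
s_u(G,z_u)\ge(1+0.6\epsilon)L
\qquad\text{and}\qquad
\max_{i\ne z_u}s_u(G,i)<(1+0.4\epsilon)L.
$$

**Lemma 7.** *There are deterministic codewords, not depending on $\Theta$, for which the expected number of coded vertices that are not good is $o(m)$.*

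*Proof.* Draw all $c_i(\ell)$ independently from $\operatorname{Bern}(p)$, and condition on a vertex $u$ having a given coded type.

With probability tending to one, $|U|\ge(1-2a)m$. Given such types and the codewords, (8) shows that $s_u(G,z_u)$ has variance at most $9Lb^2$ and mean at least
$$
(1-a)(1-2a)(1+\epsilon)L\ge(1+0.7\epsilon)L.
$$
By Chebyshev's inequality, the first requirement holds with probability tending to one.

For the second requirement, write $G_{uv}=B_vc_{z_u}(z_v)$ for $v\in U$, with independent $B_v\sim\operatorname{Bern}(\rho)$. The probability that two vertices with $B_v=1$ share a marker type is at most $m^2\rho^2/K=o(1)$. When there is no such collision, the entries of $c_{z_u}$ read at these vertices are independent $\operatorname{Bern}(p)$ variables.

We can therefore couple $(G_{uv})_{v\in U}$, with failure probability $o(1)$, to a vector whose entries are independent $\operatorname{Bern}(q)$ given the types and the other codewords. For that vector, (9) and Markov's inequality bound the probability that the second requirement fails by
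$$
Ne^{-(1+0.4\epsilon)L}=o(1).
$$

Some choice of codewords does at least as well as the average. Goodness involves only the types and the edges to markers, whose joint law does not depend on $\Theta$. ∎

*Proof of necessity.* Fix these codewords. Given $H$, the set $U$ and the types on $U$, decode each coded vertex $u$ by maximizing $s_u(H,i)$, breaking ties by a fixed rule.

If the rows of $G$ and $H$ at $u$ differ in at most $\epsilon L/(10b)$ places, every score changes by at most $0.1\epsilon L$. A good vertex is then decoded correctly. The number of rows with more differences is at most $20b|G-H|/(\epsilon L)$.

Given $H$, the vector $z$ is determined by $U$ and its types, the set of incorrectly decoded vertices, and the true types of those vertices. Since $\log N\le2L$ for large $n$,
$$
\begin{aligned}
\operatorname{Ent}(z\mid H)
&\le m\log(K+1)+m\log2+\left(o(m)+\frac{20b}{\epsilon L}\,\mathbb E|G-H|\right)\log N\\
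&\le o(mL)+\frac{40b}\epsilon\,\mathbb E|G-H|.
\end{aligned}
$$
Because $mL\le m^2\rho$, substitution in (7) gives
$$
\left(\frac32+\frac{40b}\epsilon\right)\Delta\ge\frac{a^2}4-o(1).
$$
The error term does not depend on the resampler. In both parts, the minimax risk is therefore bounded away from zero along the subsequence. ∎

## Appendix D. Proof of Theorem 2

*Part 1.* Fix $J\ge2$. The functions $\kappa(x,\cdot)$ lie in the supremum-norm ball of radius $\rho$ in a vector space of dimension at most $d$. By the volumetric covering bound, $\mathcal X$ has a measurable partition into at most $(3J)^d$ cells such that
$$
\sup_y|\kappa(x,y)-\kappa(x',y)|\le2\rho/J
$$
whenever $x$ and $x'$ share a cell.

For $N'\ge N$, draws from $F_{N'}$ and $F$ can be coupled to share a cell with expected failure probability at most $\sqrt{(3J)^d/N}$. Coupling the two rows coordinate by coordinate gives
$$
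\eta(N)\le2/J+\sqrt{(3J)^d/N}.
$$
Take $N=\lceil n^{1/4}\rceil$. Since $d=o(\log n)$ and $n^2\rho\ge n$, Lemma 5 yields $\limsup R(\mathcal G_{\rho,d})\le C/J$. Let $J\to\infty$.

*Part 2.* By (1), it suffices to bound the oracle risk from below. Fix $t\ge1$. By Lemma 1, we may reduce $m$ to $\lceil t\log n/\rho\rceil$. Put $K=\min(\lfloor d/2\rfloor,n)$, so that $m\rho/K\to0$.

Use the setup of Appendix C.1 with types $(\ell,i)$ uniform on $[K]\times[n]$. For $\ell>\ell'$, give the types $(\ell,i)$ and $(\ell',i')$ the key $(\ell,i,\ell')$. Types with equal first coordinates are never joined.

Let $e_\ell$ be the $\ell$th standard basis vector of $\mathbb R^K$. Place type $(\ell,i)$ at $(e_\ell,\theta_{\ell i})\in\mathbb R^{2K}$, where $\theta_{\ell i}(\ell')$ equals $\Theta_{(\ell,i,\ell')}$ for $\ell'<\ell$ and is zero otherwise. The fixed bilinear link
$$
\kappa((u,v),(u',v'))=\rho\,(u^Tv'+v^Tu')
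$$
takes values in $\{0,\rho\}$ on all positions of this form and gives the required probabilities. These models therefore belong to $\mathcal G_{\rho,d}$.

Let $O$ contain all keys $(\ell,i,\ell')$ for which type $(\ell,i)$ was observed. Then $\mathcal D$ determines the observed network and positions. At most a fraction $1/K$ of the types are observed, so $\alpha\ge1-3/K$. The event defining $\beta_1$ forces $z_2$ and $z_3$ to have the same first coordinate, so $\beta_1\le1/K$. Each key has probability $2/(nK^2)$, so $\beta_2\le2/(nK^2)$.

Since $m\le n$, both $m\rho\beta_1$ and $m^2\rho\beta_2$ tend to zero. Also $\operatorname{Ent}(z\mid H)\le m\log(Kn)\le2m\log n$. Lemma 6 now gives
$$
\liminf R^\circ(\mathcal G_{\rho,d})\ge\frac{(1-\gamma/2)/2-4/(\gamma t)}{1+\gamma/2}.
$$
Letting $t\to\infty$ and then $\gamma\to0$ completes the proof. ∎
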